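# Sharp Short-Selling Thresholds for Portfolio-Consumption Optimization under Positively Correlated Exponential O-U Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much short-selling the multi-asset portfolio-consumption model of Zhong and Song can bear before its value becomes infinite. The stocks follow exponential Ornstein-Uhlenbeck processes whose volatility matrix has positive entries. The utility is a power with exponent $\gamma\in(0,1)$, and the discount rate is a convex quadratic function of the log-prices. Borrowing is unlimited, but the volatility of the short stock positions may not exceed $\ell$ times that of the whole portfolio. We prove that the value is finite for all such problems, in every dimension and over every finite horizon, if and only if $\gamma\le(1+2\ell)^{-2}$. In particular, it is always finite when stocks cannot be sold short. If the long and short sides may exchange roles, the threshold becomes $1/(1+(1+2\ell)^2)$. Above either threshold, we construct problems with infinite value for any prescribed horizon and any prescribed common correlation in $(0,1)$. For fixed $\ell>0$, the first threshold, restricted to markets with $n$ stocks, exceeds its limit by a quantity of exact order $n^{-2/3}$.

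## 1 Introduction

The continuous-time portfolio-consumption problem goes back to Merton [17]. Its mean-reverting versions are natural for commodities, whose prices Schwartz [19] models by exponential Ornstein-Uhlenbeck (O-U) processes. Benth and Karlsen [2] solve the investment problem for one such asset. Zhong and Song [20] treat $n$ assets with an entrywise positive volatility matrix, under Constant Relative Risk Aversion (CRRA) utility and state-dependent discounting. They reduce the problem to a Riccati system, solve it numerically, and give a verification theorem under eight eigenvalue conditions. They also observe that the computed positions can be very large, and that applications call for constraints.

For an exponent $\gamma\in(0,1)$, the basic obstacle to extending such a theorem is that the value may be infinite. Kim and Omberg [13] find this phenomenon for an O-U risk premium; see also [14]. Angoshtari [1] computes the critical risk aversion for two cointegrated stocks. Boguslavskaya, Boguslavsky and Muravey [3, Section 6.1.3] solve the case of one mean-reverting asset hedged by Brownian motions, and their solution has a pole when $\gamma$ is large enough. Gabih, Kondakji and Wunderlich [12] give sufficient conditions for finiteness in multi-asset markets with Gaussian drift. These results concern unconstrained portfolios, and their conditions depend on the coefficients of the given market.

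For constrained portfolios, convex duality [7] characterizes optimal policies under finiteness hypotheses, and exponentially affine solutions exist for certain factor models and constraints [11]. A bound on the fractions of wealth invested makes finiteness immediate. A restriction on short sales alone leaves those fractions unbounded, and in general it destroys the Riccati structure. We are not aware of earlier sharp finiteness thresholds for such restrictions in this model.

In this paper, we find these thresholds uniformly over the markets of [20], for convex discount rates. If the short positions carry at most $\ell$ times the volatility of the portfolio, the threshold is $(1+2\ell)^{-2}$. If the investor may choose at each time which side obeys this limit, it is $1/(1+(1+2\ell)^2)$. Thus a long-only investor has finite value for every $\gamma<1$. An investor who merely switches between all-long and all-short portfolios can have infinite value as soon as $\gamma>1/2$. For fixed $\ell>0$, we also show that the $n$-stock version of the first threshold converges at the exact order $n^{-2/3}$. These results are Theorems 6.1 and 6.2.

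The proofs draw on several known ideas. The reduction to a deterministic problem uses the entropy method of Boué and Dupuis [4] and Lehec [15], and leads to a variance ratio in the spirit of Lo and MacKinlay [16]. Our first estimate of this ratio is a matrix counterpart, in dual form, of the maximal inequality for Abel means [18]. The examples use the lacunary substitution of Bourgain [5] to turn martingales into trading strategies. These martingales are adapted from the extremal examples for Doob's inequality [6, 9] and for the range of a martingale [10]. The rate $n^{-2/3}$ occurs for martingales with $n$ terms in the work of Cox [6]. Exponential averages with arbitrary speeds do not form a martingale, so our matching bound requires a separate argument.

The paper proceeds as follows. Section 2 describes the model and the constraints. Section 3 relates the value to the variance ratio, and Section 4 bounds this ratio. Section 5 constructs the extremal markets. The threshold theorems are proved in Section 6 and illustrated in Section 7. Section 8 concludes.

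## 2 Problem formulation

This section recalls the model of [20] and adds the short-selling limits. We write $|\cdot|$ for the Euclidean norm. The norm and inner product of $L^2(0,T)$, for scalar or vector functions, are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Positive and negative parts of vectors are taken componentwise, and $e$ is the vector of ones.

### 2.1 Constraint Equations

**Assumption 2.1.** The horizon satisfies $0<T<\infty$. The filtration is the augmented filtration of an $n$-dimensional Brownian motion $B$.

**Assumption 2.2.** The bond earns a constant rate $r>0$. The stock prices start from positive constants and satisfy
$$
dP_i(t)=\alpha_i(\mu_i-\ln P_i(t))P_i(t)\,dt+P_i(t)\sigma_i\,dB_t,\qquad 1\le i\le n,
$$
where $\alpha_i,\mu_i>0$. The matrix $\sigma$ with rows $\sigma_i$ is invertible and has positive entries.

**Remark 2.3.** Put $A=\operatorname{diag}(\alpha)$, $Q=\sigma\sigma^\top$ and $S_i=\ln P_i$. Itô's formula gives
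$$
dS(t)=A(w-S(t))\,dt+\sigma\,dB_t,\qquad w_i=\mu_i-\frac{|\sigma_i|^2}{2\alpha_i}. \tag{2.1}
$$
The last term of $w_i$ has the opposite sign in [20]. None of our thresholds depends on $w$.

Let $\pi(t)\in\mathbb R^n$ be the amounts held in the stocks, and let $C(t)\ge0$ be the consumption rate. With $b(S)=A(\mu-S)-re$, the wealth satisfies
$$
dX=\big(rX+\pi^\top b(S)-C\big)\,dt+\pi^\top\sigma\,dB_t,\qquad X(0)=x>0. \tag{2.2}
$$

### 2.2 Optimization Objective

The investor maximizes
$$
J(\pi,C)=\frac1\gamma\,\mathbb E\left[\int_0^T\psi(t)^{1-\gamma}C(t)^\gamma\,dt+\psi(T)^{1-\gamma}X(T)^\gamma\right],
$$
where
$$
\psi(t)^{1-\gamma}=\exp\left\{-\int_0^t\delta(S(s))\,ds\right\},\qquad \delta(S)=\rho_0+S^\top\rho+S^\top\varrho S .
$$

**Assumption 2.4.** We have $\gamma\in(0,1)$, $\rho_0\in\mathbb R$ and $\rho\in\mathbb R^n$. The symmetric matrix $\varrho$ is positive semidefinite, possibly zero.

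The model of [20] also allows other symmetric $\varrho$. We exclude them because the discount factor alone can then have infinite expectation.

**Definition 2.5.** Let $\mathcal K\ne\{0\}$ be a closed cone in $\mathbb R^n$, not necessarily convex. A progressively measurable pair $(\pi,C)$ is *$\mathcal K$-admissible* if $\pi$ takes values in $\mathcal K$, $X\ge0$, $J(\pi,C)<\infty$, and
$$
\mathbb E\int_0^T\big(C(t)+|\pi(t)|^2\big)\,dt<\infty .
$$
The supremum of $J$ over these pairs is denoted by $V(\mathcal K)$.

The choice $\mathcal K=\mathbb R^n$ gives the problem of [20]. For $\ell\ge0$, we study
$$
\mathcal K_\ell=\{\pi:\ |\sigma^\top\pi^-|\le\ell\,|\sigma^\top\pi|\},\qquad
\mathcal K_\ell^\pm=\mathcal K_\ell\cup(-\mathcal K_\ell).
$$
The cone $\mathcal K_0$ forbids short sales of stocks. The cone $\mathcal K_0^\pm$ requires all stock positions held at a given time to have the same sign. Neither family restricts the bond position or the size of $\pi/X$.

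## 3 Value Function and Corresponding Variance Ratio

In this section, we reduce finiteness of the value to a deterministic inequality. For $a>0$, define the exponential average
$$
(M_a\phi)(t)=a\int_t^T\mathrm e^{-a(s-t)}\phi(s)\,ds .
$$
It preserves nonnegativity. By Young's inequality, its norm on $L^2(0,T)$ is at most $\min\{1,aT\}$. For $\vartheta\in L^2(0,T;\mathbb R^n)$, put
$$
\mathcal R\vartheta=\sum_{j=1}^n\sigma_j^\top\big(\vartheta_j-M_{\alpha_j}\vartheta_j\big).
$$
For deterministic $\vartheta$, equation (2.1) and the stochastic Fubini theorem give
$$
\int_0^T\vartheta^\top\big(b(S)\,dt+\sigma\,dB_t\big)=\int_0^T\vartheta^\top\mathbb E[b(S)]\,dt+\int_0^T(\mathcal R\vartheta)^\top dB_t . \tag{3.1}
$$
This gain has variance $\|\mathcal R\vartheta\|^2$, while the gain process has quadratic variation $\|\sigma^\top\vartheta\|^2$. Define
$$
\Lambda(\mathcal K)=\sup_\vartheta\frac{\|\mathcal R\vartheta\|^2}{\|\sigma^\top\vartheta\|^2},\qquad
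\Theta(S)=\sup_{\pi\in\mathcal K\setminus\{0\}}\frac{(\pi^\top b(S))^+}{|\sigma^\top\pi|}\le|\sigma^{-1}b(S)| .
$$
The first supremum runs over bounded measurable $\vartheta:[0,T]\to\mathcal K$ with $\|\vartheta\|>0$. The following lemma does not use the signs of the entries of $\sigma$.

**Lemma 3.1.** *Write $\Lambda=\Lambda(\mathcal K)$.*

*(a) If $\gamma\Lambda<1$, then $V(\mathcal K)<\infty$. If in addition $\delta\ge0$, then*
$$
V(\mathcal K)\le\frac{x^\gamma}{\gamma}(1+T)^{1-\gamma}\exp\left\{\gamma rT+\frac{\gamma}{2(1-\gamma\Lambda)}\,\mathbb E\int_0^T\Theta(S(t))^2dt\right\}. \tag{3.2}
$$

*(b) If $\gamma\Lambda>1$ and $\varrho=0$, then $V(\mathcal K)=\infty$.*

*Proof.* (a) For a progressively measurable $\mathcal K$-valued $\vartheta$ with $\|\vartheta\|<\infty$ almost surely, put
$$
L=\int_0^T\vartheta^\top\big(b(S)\,dt+\sigma\,dB_t\big)-\tfrac12\|\sigma^\top\vartheta\|^2 .
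$$
We first show that, for $q>0$ with $q\Lambda<1$,
$$
\ln\mathbb E\,\mathrm e^{qL}\le\frac{q}{2(1-q\Lambda)}\,\mathbb E\int_0^T\Theta(S(t))^2dt . \tag{3.3}
$$
The truncations $\vartheta\mathbf 1_{\{|\vartheta|\le k\}}$ stay in $\mathcal K$, and the corresponding variables converge to $L$ in probability. By Fatou's lemma, we may therefore assume that $\vartheta$ is bounded. Since $S$ is Gaussian, $L$ then has all exponential moments.

Define $d\mathbb P'=\mathrm e^{qL}d\mathbb P/\mathbb E\,\mathrm e^{qL}$. Its density process $Z$ is the stochastic exponential of $\int u^\top dB$ for some $u$, and $B'=B-\int u\,dt$ is a $\mathbb P'$-Brownian motion. Let $\tau_k$ be the first time $\int_0^t|u|^2ds$ reaches $k$, capped at $T$. Jensen's inequality gives
$$
\tfrac12\mathbb E'\int_0^{\tau_k}|u|^2dt=\mathbb E[Z_{\tau_k}\ln Z_{\tau_k}]\le\mathbb E[Z_T\ln Z_T]=q\,\mathbb E'L-\ln\mathbb E\,\mathrm e^{qL}<\infty .
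$$
Letting $k\to\infty$, we obtain
$$
\ln\mathbb E\,\mathrm e^{qL}\le\mathbb E'\big[qL-\tfrac12\|u\|^2\big]. \tag{3.4}
$$

Let $S'$ solve (2.1), from the same initial point, with $B'$ in place of $B$. Then $S(t)-S'(t)=\int_0^t\mathrm e^{-A(t-s)}\sigma u(s)\,ds$. The ordinary Fubini theorem yields
$$
L=\int_0^T\vartheta^\top\sigma\,dB'_t+\int_0^T\vartheta^\top b(S')\,dt+\langle\mathcal R\vartheta,u\rangle-\tfrac12\|\sigma^\top\vartheta\|^2 .
$$
Here $\mathcal R$ acts path by path, so $\mathcal R\vartheta$ need not be adapted. On each path,
$$
q\langle\mathcal R\vartheta,u\rangle-\tfrac12\|u\|^2\le\tfrac12q^2\|\mathcal R\vartheta\|^2\le\tfrac12q^2\Lambda\|\sigma^\top\vartheta\|^2 .
$$
Hence the right side of (3.4) is at most
$$
q\,\mathbb E'\int_0^T\left(\Theta(S')|\sigma^\top\vartheta|-\frac{1-q\Lambda}{2}|\sigma^\top\vartheta|^2\right)dt
\le\frac{q}{2(1-q\Lambda)}\,\mathbb E'\int_0^T\Theta(S')^2dt .
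$$
The law of $S'$ under $\mathbb P'$ is that of $S$ under $\mathbb P$, which proves (3.3).

Now let $(\pi,C)$ be admissible, let $\varepsilon>0$, and set
$$
\hat X(t)=X(t)+\varepsilon\mathrm e^{rt}+\int_0^t\mathrm e^{r(t-s)}C(s)\,ds\ge\varepsilon .
$$
This process solves (2.2) with the same $\pi$, no consumption, and initial value $x+\varepsilon$. Therefore $\hat X(T)=(x+\varepsilon)\mathrm e^{rT+L}$, where $L$ corresponds to $\vartheta=\pi/\hat X\in\mathcal K$. Hölder's inequality, for Lebesgue measure plus a unit mass at $T$, gives
$$
\gamma J(\pi,C)\le\mathbb E\big[\Psi^{1-\gamma}\hat X(T)^\gamma\big],\qquad \Psi=\psi(T)+\int_0^T\psi(t)\,dt .
$$
Since $\varrho$ is positive semidefinite, $\Psi\le(1+T)\exp\{c\int_0^T(1+|S|)\,dt\}$ for a constant $c$. Thus $\Psi$ has all moments. Choose $q>\gamma$ with $q\Lambda<1$. Hölder's inequality and (3.3) then bound $J$ uniformly over admissible pairs. If $\delta\ge0$, then $\Psi\le1+T$, and we get (3.2) by taking $q=\gamma$ and $\varepsilon\to0$.

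(b) Choose a bounded deterministic $\mathcal K$-valued $\vartheta$ with $\gamma\|\mathcal R\vartheta\|^2>\|\sigma^\top\vartheta\|^2$. Take $\pi=k\vartheta X$ and $C=0$, where $k>0$. The wealth is the exponential of a Gaussian process with bounded mean and variance, so this pair is admissible. Since $\varrho=0$, the variable $\psi(T)^{1-\gamma}X(T)^\gamma$ is lognormal. By (3.1),
$$
\ln J(\pi,0)=\frac{\gamma k^2}{2}\big(\gamma\|\mathcal R\vartheta\|^2-\|\sigma^\top\vartheta\|^2\big)+O(k),
$$
which tends to infinity with $k$. ∎

## 4 Upper Bounds for the Variance Ratio

In this section, we bound $\Lambda$ independently of the speeds and the horizon. Positivity of $\sigma$ is used only through the inequalities $Q_{jk}\ge0$.

We begin with long-only strategies. For $\vartheta\in L^2(0,T;\mathbb R^n)$ with nonnegative components, write
$$
p_j=\sigma_j^\top\vartheta_j,\qquad y_j=\sigma_j^\top M_{\alpha_j}\vartheta_j,\qquad p=\sum_jp_j,\qquad y=\sum_jy_j .
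$$
Then $\sigma^\top\vartheta=p$ and $\mathcal R\vartheta=p-y$. The variance removed by mean reversion is
$$
\Delta=\|p\|^2-\|p-y\|^2=\langle y,2p-y\rangle .
$$

**Lemma 4.1.** *For $\vartheta\ge0$, we have*
$$
\Delta\ge\sum_j\|y_j\|^2\ge\frac{\|y\|^2}{n}. \tag{4.1}
$$
*Moreover, if $z\in L^2(0,T;\mathbb R^n)$ satisfies $\langle y_j,z\rangle\ge0$ for all $j$, then*
$$
\|y\|^2\le4n^{2/3}\big(3\Delta+\|2p-y-z\|^2\big). \tag{4.2}
$$

*Proof.* Relabel the stocks so that $\alpha_1\le\dots\le\alpha_n$. Put $\phi_j=M_{\alpha_j}\vartheta_j\ge0$ and
$$
G_{jk}=\langle y_j,y_k\rangle=Q_{jk}\langle\phi_j,\phi_k\rangle,\qquad
H_{jk}=\langle y_j,p_k\rangle=Q_{jk}\langle\phi_j,\vartheta_k\rangle .
$$
All these numbers are nonnegative. We have $\phi_j'=\alpha_j(\phi_j-\vartheta_j)$ and $\phi_j(T)=0$. Integrating $(\phi_j\phi_k)'$ and multiplying by $Q_{jk}$ gives
$$
(\alpha_j+\alpha_k)G_{jk}+Q_{jk}\phi_j(0)\phi_k(0)=\alpha_kH_{jk}+\alpha_jH_{kj}.
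$$
Consequently $G_{jj}\le H_{jj}$, and $G_{jk}\le H_{jk}+\frac12H_{kj}$ for $j<k$.

Let $2\ge c_1\ge\dots\ge c_n\ge1$. Since $c_j/2\le c_k$, we get $c_jG_{jk}\le c_jH_{jk}+c_kH_{kj}$ for $j<k$. Summing over all pairs yields
$$
\Big\langle\sum_jc_jy_j,\ 2p-y\Big\rangle=\sum_{j,k}c_j(2H_{jk}-G_{jk})\ge\sum_jc_jG_{jj}+\sum_{j<k}(c_j-c_k)G_{jk}. \tag{4.3}
$$
The choice $c_j=1$ and the Cauchy-Schwarz inequality prove (4.1).

Next take $c_j=2-j/n$. Put $\tilde y=\sum_j(j/n)y_j$ and $\epsilon=2p-y-z$. The left side of (4.3) equals $2\Delta-\langle\tilde y,z+\epsilon\rangle$. Here $\langle\tilde y,z\rangle\ge0$ by hypothesis, and $\|\tilde y\|\le\|y\|$ because $G_{jk}\ge0$. Therefore
$$
\frac1{2n}\sum_{j,k}|j-k|\,G_{jk}\le2\Delta+\|y\|\,\|\epsilon\| . \tag{4.4}
$$

For an integer $h\ge1$, we have $|d|\ge h-(h-|d|)^+$ and $\sum_{d\in\mathbb Z}(h-|d|)^+=h^2$. Using $G_{jk}\le(G_{jj}+G_{kk})/2$ and (4.1), we obtain
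$$
\sum_{j,k}|j-k|\,G_{jk}\ge h\|y\|^2-h^2\sum_jG_{jj}\ge h\|y\|^2-h^2\Delta .
$$
Combine this with (4.4) and the inequality $2n\|y\|\|\epsilon\|\le\frac h2\|y\|^2+\frac{2n^2}{h}\|\epsilon\|^2$. The result is
$$
\|y\|^2\le\Big(2h+\frac{8n}{h}\Big)\Delta+\frac{4n^2}{h^2}\|\epsilon\|^2 .
$$
Taking $h=\lceil n^{2/3}\rceil\le2n^{2/3}$ proves (4.2). ∎

Applying (4.1) separately to $\vartheta^+$ and $\vartheta^-$ gives $\|\mathcal R\vartheta\|\le\|\sigma^\top\vartheta\|+2\|\sigma^\top\vartheta^-\|$. Estimate (4.2) limits how closely $n$ stocks can approach equality.

**Theorem 4.2.** *For every $\vartheta\in L^2(0,T;\mathbb R^n)$,*
$$
\|\mathcal R\vartheta\|\le\|\sigma^\top\vartheta\|+\Big(2-\frac{1}{38\,n^{2/3}}\Big)\|\sigma^\top\vartheta^-\| . \tag{4.5}
$$

*Proof.* Put $s=\|\sigma^\top\vartheta\|$ and $s_\pm=\|\sigma^\top\vartheta^\pm\|$. If $s_+<s_-$, the inequality for $-\vartheta$ implies the one for $\vartheta$. If $s_-=0$, it follows from (4.1). We may thus assume $s_+\ge s_->0$.

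Let $p^\pm,y^\pm,\Delta^\pm$ be the quantities of Lemma 4.1 for the nonnegative strategies $\vartheta^\pm/s_\pm$; on these symbols, the superscripts are labels. Put $d^\pm=p^\pm-y^\pm$. Then
$$
\|p^\pm\|=1,\qquad\|d^\pm\|^2=1-\Delta^\pm,\qquad\mathcal R\vartheta=s_+d^+-s_-d^- .
$$
Choose $u\in L^2$ with $\|u\|=1$ and $\langle u,\mathcal R\vartheta\rangle=\|\mathcal R\vartheta\|$. We have
$$
s+2s_--\|\mathcal R\vartheta\|=(s+s_--s_+)+s_+\big(1-\langle u,d^+\rangle\big)+s_-\big(1+\langle u,d^-\rangle\big).
$$
Since $s=\|s_+p^+-s_-p^-\|$ lies between $s_+-s_-$ and $s_++s_-$,
$$
s_+s_-\|p^+-p^-\|^2=s^2-(s_+-s_-)^2\le2s_+(s+s_--s_+).
$$
Also $2(1\mp\langle u,d^\pm\rangle)=\|u\mp d^\pm\|^2+\Delta^\pm\ge0$. It follows that
$$
s+2s_--\|\mathcal R\vartheta\|\ge\tfrac12s_-\eta, \tag{4.6}
$$
where
$$
\eta=\|p^+-p^-\|^2+\|u-d^+\|^2+\|u+d^-\|^2+\Delta^++\Delta^- .
$$

It remains to bound $\eta$ from below. Set
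$$
\epsilon^\pm=2p^\pm-y^+-y^-=\pm(p^+-p^-)+(d^+-u)+(d^-+u).
$$
Then $3\Delta^\pm+\|\epsilon^\pm\|^2\le3\eta$. Since $Q_{jk}\ge0$, we have $\langle y_j^\pm,y^\mp\rangle\ge0$ for every $j$. Thus (4.2) applies with $z=y^\mp$ and gives $\|y^\pm\|^2\le12n^{2/3}\eta$. Hence
$$
2=\|y^++y^-+\epsilon^+\|\le\big(4\sqrt3\,n^{1/3}+\sqrt3\big)\sqrt\eta\le5\sqrt3\,n^{1/3}\sqrt\eta .
$$
So $\eta\ge\frac4{75}n^{-2/3}$. Since $\frac2{75}>\frac1{38}$, estimate (4.6) proves (4.5). ∎

**Corollary 4.3.** *For every $\ell\ge0$,*
$$
\Lambda(\mathcal K_\ell)\le\Big[1+\Big(2-\frac1{38\,n^{2/3}}\Big)\ell\Big]^2,\qquad
\Lambda(\mathcal K_\ell^\pm)<1+(1+2\ell)^2 .
$$

*Proof.* The first bound follows from (4.5). For the second, note that (4.1) implies $\|\frac n{n+1}p-y\|\le\frac n{n+1}\|p\|$ for nonnegative strategies. Apply this to $\vartheta^+$ and $\vartheta^-$. With $s$ and $s_\pm$ as above,
$$
\|\mathcal R\vartheta\|\le\frac{s+n(s_++s_-)}{n+1}.
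$$
If $\vartheta(t)\in\mathcal K_\ell^\pm$, one of $|\sigma^\top\vartheta^\pm(t)|$ is at most $\ell|\sigma^\top\vartheta(t)|$. The other is then at most $(1+\ell)|\sigma^\top\vartheta(t)|$. Hence
$$
(s_++s_-)^2\le2(s_+^2+s_-^2)\le2\big(\ell^2+(1+\ell)^2\big)s^2=\big(1+(1+2\ell)^2\big)s^2 .
$$
Thus $\sqrt{\Lambda(\mathcal K_\ell^\pm)}\le\big(1+n\sqrt{1+(1+2\ell)^2}\big)/(n+1)$, which gives the strict bound. ∎

## 5 Construction of Extremal Markets

In this section, we show that the bounds of Corollary 4.3 are nearly attained in high dimension. When the speeds are widely separated, the averages $M_{\alpha_j}$ act on suitable oscillating strategies like conditional expectations.

### 5.1 From Martingales to Markets

Equip the cube $[0,1)^{m+1}$ with Lebesgue measure, and write $\mathsf E$ for its expectation. For $0\le j\le m$, let $\mathsf E_j$ integrate out the coordinates $\omega_{j+1},\dots,\omega_{m+1}$. Set $\mathsf E_{-1}=0$. A step function is a finite linear combination of indicators of boxes.

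Let $e_{-1},\dots,e_m$ be the coordinate vectors of $\mathbb R^{m+2}$. An *$\ell$-pattern* is a vector $(F_{-1},\dots,F_m)$ of step functions each of whose values has the form
$$
\nu\big((1+\ell)e_i-\ell e_{i'}\big),\qquad i\ne i',\quad\nu\in\mathbb R . \tag{5.1}
$$
It is *positive* if $\nu\ge0$ throughout. We require $F=\sum_jF_j$ to satisfy $\mathsf EF^2>0$, and define the *ratio* of the pattern as
$$
\lambda=\frac{\mathsf E\big(F-\sum_j\mathsf E_jF_j\big)^2}{\mathsf EF^2}.
$$

**Lemma 5.1.** *Let an $\ell$-pattern have ratio $\lambda$, and let $\lambda'<\lambda$ and $T>0$. There is a market with $m+2$ stocks satisfying Assumption 2.2 in which $\Lambda(\mathcal K_\ell^\pm)>\lambda'$. If the pattern is positive, then also $\Lambda(\mathcal K_\ell)>\lambda'$. If more stocks are allowed, all pairwise correlations can be set equal to any given $\chi\in(0,1)$.*

*Proof.* For an integer $N$ and a function $\Phi$ on the cube, put
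$$
\Phi^N(t)=\Phi\big(\{Nt/T\},\dots,\{N^{m+1}t/T\}\big),\qquad\alpha_j=N^{j+1/2}/T\quad(-1\le j\le m),
$$
where braces denote fractional parts. We claim that, for step functions $\Phi$ and as $N\to\infty$,
$$
\frac1T\int_0^T\Phi^Ndt\to\mathsf E\Phi,\qquad\big\|M_{\alpha_j}\Phi^N-(\mathsf E_j\Phi)^N\big\|\to0 . \tag{5.2}
$$

First let $\Phi$ be a Fourier character. Let $h$ be the last coordinate on which it depends, with $h=0$ for $\Phi=1$. Then $\Phi^N(t)=\mathrm e^{\mathrm i\xi t}$, where $\xi=0$ if $h=0$, and $|\xi|$ is of order $N^h$ otherwise. This gives the first limit for characters. By Weyl's criterion, that limit holds for all Riemann integrable functions. Next,
$$
M_a\Phi^N(t)=\frac{a}{a-\mathrm i\xi}\,\mathrm e^{\mathrm i\xi t}\big(1-\mathrm e^{-(a-\mathrm i\xi)(T-t)}\big).
$$
For $a=\alpha_j$ with $j\ge0$, the last exponential tends to zero in $L^2$, and the prefactor tends to $\mathbf 1_{\{h\le j\}}$. Since $\mathsf E_j\Phi=\mathbf 1_{\{h\le j\}}\Phi$, the second limit holds for characters. For $j=-1$, it follows from $\|M_{\alpha_{-1}}\|\le N^{-1/2}$.

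For a step function $\Phi$, take a trigonometric polynomial $\Phi_0$ close to it in $L^2$. Apply the first limit to $|\Phi-\Phi_0|^2$ and $|\mathsf E_j(\Phi-\Phi_0)|^2$. Since $M_{\alpha_j}$ and $\mathsf E_j$ are contractions, the upper limit of the norm in (5.2) is at most $2(T\,\mathsf E|\Phi-\Phi_0|^2)^{1/2}$. This proves (5.2).

Put $\vartheta_j=F_j^N$. By (5.2), we can fix $N$ so that
$$
\Big\|\sum_j(\vartheta_j-M_{\alpha_j}\vartheta_j)\Big\|^2>\lambda'\Big\|\sum_j\vartheta_j\Big\|^2 . \tag{5.3}
$$
Take a group of $\kappa$ stocks with speed $\alpha_j$ for each $j$, so that $n=\kappa(m+2)$. Let
$$
\sigma=\sqrt{1-\chi}\,I+\frac{\sqrt{1-\chi+n\chi}-\sqrt{1-\chi}}{n}\,ee^\top .
$$
This matrix is invertible and has positive entries, and $Q=(1-\chi)I+\chi ee^\top$. If a portfolio $\pi$ divides an amount $v_j$ equally within group $j$, then
$$
|\sigma^\top\pi|^2=\chi\Big[\Big(\sum_jv_j\Big)^2+\varepsilon\sum_jv_j^2\Big],\qquad\varepsilon=\frac{1-\chi}{\chi\kappa}.
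$$
Divide each $\vartheta_j$ in this way. By (5.3), the variance ratio exceeds $\lambda'$ once $\varepsilon$ is small. This can be arranged with $\kappa=1$ and $\chi$ near $1$, or with $\chi$ fixed and $\kappa$ large.

Finally, all groups have the same volatility $\bar\sigma$ per unit invested. For a value (5.1) with $\nu\ge0$, the short side has volatility $\ell\nu\bar\sigma$. By the triangle inequality, the whole portfolio has volatility at least $\nu\bar\sigma$. It therefore lies in $\mathcal K_\ell$. For $\nu<0$, it lies in $-\mathcal K_\ell$. ∎

### 5.2 Two Extremal Patterns

The first pattern holds the slowest stock long and moves a short position among the others. It is a discrete version of the classical example for Doob's inequality (cf. [6, 9]).

**Lemma 5.2.** *For $n=m+2\ge6$, there is a positive $\ell$-pattern with*
$$
\sqrt\lambda\ge1+\big(2-6n^{-2/3}\big)\ell .
$$

*Proof.* Put $\beta=1-3n^{-2/3}\in(0,1)$. For $0\le j\le m$, consider the disjoint boxes
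$$
I_j=\{\omega_1,\dots,\omega_j<\beta^2\le\omega_{j+1}\},
$$
of measure $|I_j|=(1-\beta^2)\beta^{2j}$. The functions $\phi_j=|I_j|^{-1/2}\mathbf 1_{I_j}$ are orthonormal. Since $\mathsf E_j\mathbf 1_{I_j}=(1-\beta^2)\mathbf 1_{\{\omega_1,\dots,\omega_j<\beta^2\}}$,
$$
\mathsf E[\phi_k\,\mathsf E_j\phi_j]=(1-\beta^2)\beta^{k-j}\mathbf 1_{\{k\ge j\}} .
$$
Let $\xi_j$ be proportional to $(j+1)(n-1-j)$ for $0\le j\le m$, positive, and normalized by $\sum_j\xi_j^2=1$. Set $\xi_j=0$ for all other integers $j$. Define
$$
F_{-1}=(1+\ell)\sum_{j=0}^m\xi_j\phi_j,\qquad F_j=-\ell\xi_j\phi_j\quad(0\le j\le m).
$$
This is a positive $\ell$-pattern with $F=\sum_j\xi_j\phi_j$ and $\mathsf EF^2=1$. By the Cauchy-Schwarz inequality,
$$
\sqrt\lambda\ge\mathsf E\Big[F\Big(F-\sum_j\mathsf E_jF_j\Big)\Big]=1+\ell\Sigma,\qquad
\Sigma=(1-\beta^2)\sum_{d\ge0}\beta^d\sum_j\xi_j\xi_{j+d}.
$$

The identities $\sum_{i=1}^{n-1}i^2(n-i)^2=(n^5-n)/30$ and $\sum_{i=0}^{n-1}(n-1-2i)^2=(n^3-n)/3$ give
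$$
\sum_{j\in\mathbb Z}(\xi_{j+1}-\xi_j)^2=\frac{10}{n^2+1}.
$$
By the triangle inequality for square-summable sequences,
$$
\sum_j\xi_j\xi_{j+d}=1-\frac12\sum_j(\xi_{j+d}-\xi_j)^2\ge1-\frac{5d^2}{n^2}.
$$
Using $\sum_{d\ge0}d^2\beta^d=\beta(1+\beta)/(1-\beta)^3$, we conclude that
$$
\Sigma\ge1+\beta-\frac{20}{n^2(1-\beta)^2}=2-\Big(3+\frac{20}{9}\Big)n^{-2/3}\ge2-6n^{-2/3}. \qquad ∎
$$

The second pattern comes from a random walk stopped at a fixed relative position inside its range. The rule is a proportional version of the one used by Dubins, Gilat and Meilijson [10], which builds on the drawdown rule of Dubins and Schwarz [8].

**Lemma 5.3.** *For every $\lambda'<1+(1+2\ell)^2$, there is an $\ell$-pattern with ratio greater than $\lambda'$.*

*Proof.* Let $W$ be a simple symmetric random walk started at zero. Its first $m$ steps can be realized on the cube, the $j$th step being $+1$ exactly when $\omega_j<1/2$. Put
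$$
U_j=W_j-\min_{i\le j}W_i,\qquad D_j=\max_{i\le j}W_i-W_j,\qquad Y_j=U_j\vee D_j,\qquad Z_j=U_j\wedge D_j .
$$
A one-step calculation shows that $U_j^2+U_j-j$, $D_j^2+D_j-j$ and $W_j^2-j$ are martingales.

Let $\theta=\ell/(1+\ell)$, and fix an integer $K\ge6+4\ell$. Let $\tau_0$ be the first time the range $U_j+D_j$ equals $K$. Let $\tau$ be the first $j\ge\tau_0$ with $Z_j\ge\theta Y_j$. We claim that
$$
Z_j\le\theta Y_j+K\ \text{ and }\ |W_j|\ge Y_j-K\quad(j\le\tau),\qquad 0\le Z_\tau-\theta Y_\tau\le2\quad(\tau<\infty). \tag{5.4}
$$
The first two inequalities are clear before $\tau_0$. By symmetry, suppose that $(U_{\tau_0},D_{\tau_0})=(K,0)$. Let $\tau'$ be the first $j\ge\tau_0$ with $D_j\ge\theta U_j$. Since $D-\theta U$ moves by at most $2$ per step, $D_j\le\theta U_j+2$ on $[\tau_0,\tau']$. Together with $U_j+D_j\ge K$, this gives
$$
U_j\ge\frac{K-2}{2}\ge\frac2{1-\theta},
$$
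and hence $D_j\le U_j$ on that interval. Thus $\tau'=\tau$. As $U_j>0$ there, the running minimum keeps its value at $\tau_0$, which is at least $-K$. So $W_j\ge Y_j-K$, and (5.4) follows.

Optional stopping gives
$$
2\,\mathsf EW_{\tau\wedge m}^2=2\,\mathsf E(\tau\wedge m)=\mathsf E\,(Y^2+Z^2+Y+Z)_{\tau\wedge m}. \tag{5.5}
$$
By (5.4), the variable $Y=Y_{\tau\wedge m}$ therefore satisfies
$$
2\,\mathsf E\big((Y-K)^+\big)^2\le\mathsf E\big[Y^2+(\theta Y+K)^2+2Y\big].
$$
Since $1+\theta^2<2$, the moments $\mathsf EY_{\tau\wedge m}^2$ are bounded in $m$. By (5.5), $\mathsf E\tau<\infty$. Doob's inequality gives $\sup_j|W_{j\wedge\tau}|\in L^2$. Hence $W$, $Y$ and $Z$ at time $\tau\wedge m$ converge in $L^2$ to their values at $\tau$.

We now define the pattern. Let $i$ and $i'$ be the first times at which $W$ attains its minimum and its maximum on $[0,\tau\wedge m]$. They are distinct when $m\ge1$. Put $\nu_m=(1+\ell)Y_{\tau\wedge m}+\ell Z_{\tau\wedge m}$ and
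$$
(F_j)_j=\begin{cases}\ \ \,\nu_m\big((1+\ell)e_i-\ell e_{i'}\big),&U_{\tau\wedge m}\ge D_{\tau\wedge m},\\[2pt]-\nu_m\big((1+\ell)e_{i'}-\ell e_i\big),&\text{otherwise.}\end{cases}
$$
In both cases, $F^2=\nu_m^2$ and $\sum_{j\ge0}F_j(W_{\tau\wedge m}-W_{\tau\wedge j})=\nu_m^2$. Since $F_{-1}=0$ and $\mathsf E_jW_{\tau\wedge m}=W_{\tau\wedge j}$ for $j\ge0$,
$$
\mathsf E\Big[W_{\tau\wedge m}\Big(F-\sum_j\mathsf E_jF_j\Big)\Big]=\mathsf E\nu_m^2 .
$$
The Cauchy-Schwarz inequality shows that the ratio is at least $\mathsf E\nu_m^2/\mathsf EW_{\tau\wedge m}^2$. As $m\to\infty$, this tends to $\mathsf E\nu^2/\mathsf EW_\tau^2$, where $\nu=(1+\ell)Y_\tau+\ell Z_\tau$.

Write $R=Y_\tau^2+Z_\tau^2$. Since $Y_\tau+Z_\tau\ge K$, we have $R\ge K^2/2$ and $Y_\tau+Z_\tau\le2R/K$. Thus (5.5) gives $2\,\mathsf EW_\tau^2\le(1+2/K)\,\mathsf ER$. Moreover,
$$
\nu^2=\big((1+\ell)^2+\ell^2\big)R-(1+\ell)^2(Z_\tau-\theta Y_\tau)^2 .
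$$
Using (5.4) once more, we obtain
$$
\frac{\mathsf E\nu^2}{\mathsf EW_\tau^2}\ge\frac{1+(1+2\ell)^2-16(1+\ell)^2/K^2}{1+2/K}.
$$
It suffices to take $K$ large and then $m$ large. ∎

## 6 Threshold theorems

In this section, we combine the preceding bounds and constructions. Define
$$
\gamma_*(\ell)=\frac1{(1+2\ell)^2},\qquad\gamma_*^\pm(\ell)=\frac1{1+(1+2\ell)^2}.
$$

**Theorem 6.1.** *Let $\gamma\in(0,1)$ and $\ell\ge0$.*

*(a) If $\gamma\le\gamma_*(\ell)$, then $V(\mathcal K_\ell)<\infty$ for every $n$ and every problem satisfying Assumptions 2.1, 2.2 and 2.4.*

*(b) Let $\gamma>\gamma_*(\ell)$, $T>0$ and $\chi\in(0,1)$. There are $n$, $\alpha$ and $\sigma$ as in Assumption 2.2, with all pairwise correlations equal to $\chi$, such that $V(\mathcal K_\ell)=\infty$ for $\varrho=0$ and all values of the remaining parameters. Policies with no consumption and bounded deterministic fractions of wealth suffice to make $J$ arbitrarily large.*

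*(c) Both statements hold with $\mathcal K_\ell^\pm$ and $\gamma_*^\pm(\ell)$ in place of $\mathcal K_\ell$ and $\gamma_*(\ell)$.*

*Proof.* If $\ell>0$, Corollary 4.3 gives $\Lambda(\mathcal K_\ell)<(1+2\ell)^2$. If $\ell=0$, it gives $\Lambda(\mathcal K_0)\le1$. Under the hypothesis of (a), we have $\gamma\Lambda(\mathcal K_\ell)<1$ in either case, and Lemma 3.1(a) applies.

If $\gamma>\gamma_*(\ell)$, Lemma 5.2 with $m$ large gives a positive pattern of ratio greater than $1/\gamma$. Lemma 5.1 turns it into a market with the given horizon and correlation in which $\gamma\Lambda(\mathcal K_\ell)>1$. Lemma 3.1(b) and its proof give (b).

Part (c) follows in the same way from the second bound of Corollary 4.3 and from Lemma 5.3. ∎

We next fix the dimension. Let $\gamma_n(\ell)$ be the supremum of those $\gamma\in(0,1)$ for which $V(\mathcal K_\ell)$ is finite in every problem with $n$ stocks satisfying Assumptions 2.1, 2.2 and 2.4.

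**Theorem 6.2.** *For all $\ell\ge0$ and $n\ge6$,*
$$
\Big[1+\Big(2-\frac1{38\,n^{2/3}}\Big)\ell\Big]^{-2}\le\gamma_n(\ell)\le\Big[1+\Big(2-\frac6{n^{2/3}}\Big)\ell\Big]^{-2}.
$$
*In particular, for fixed $\ell>0$, the difference $\gamma_n(\ell)-\gamma_*(\ell)$ lies between two positive multiples of $n^{-2/3}$.*

*Proof.* The lower bound follows from Corollary 4.3 and Lemma 3.1(a). Suppose that $\gamma\in(0,1)$ exceeds the upper bound. The pattern of Lemma 5.2 with $m=n-2$ then has ratio greater than $1/\gamma$. Lemma 5.1 realizes it with exactly $n$ stocks, and Lemma 3.1(b) gives infinite value for $\varrho=0$. ∎

Without short sales, we also obtain an explicit bound that does not involve the correlations.

**Corollary 6.3.** *Under Assumptions 2.1, 2.2 and 2.4, suppose that $\delta\ge0$. Put $\bar b_i=\max\{0,\ b_i(S(0)),\ |\sigma_i|^2/2-r\}$. Then*
$$
V(\mathcal K_0)\le\frac{x^\gamma}{\gamma}(1+T)^{1-\gamma}\exp\left\{\gamma rT+\frac{\gamma T}{2(1-\gamma)}\sum_{i=1}^n\Big(\frac{\bar b_i^2}{|\sigma_i|^2}+\frac{\alpha_i}{2}\Big)\right\}.
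$$

*Proof.* For $\pi\ge0$, we have $|\sigma^\top\pi|^2\ge\sum_i|\sigma_i|^2\pi_i^2$. Hence $\Theta(S)^2\le\sum_i(b_i(S)^+)^2/|\sigma_i|^2$. The mean of $b_i(S(t))$ lies between $b_i(S(0))$ and $b_i(w)=|\sigma_i|^2/2-r$, and its variance is at most $\alpha_i|\sigma_i|^2/2$. Therefore
$$
\mathbb E\big(b_i(S(t))^+\big)^2\le\bar b_i^2+\frac{\alpha_i|\sigma_i|^2}{2}.
$$
Insert this and $\Lambda(\mathcal K_0)\le1$ into (3.2). ∎

## 7 Examples and Applications

In this section, we evaluate the thresholds, relate them to the ODE system of [20], and examine two of the hypotheses.

### 7.1 Thresholds for Common Limits

In the limit of perfectly correlated stocks with equal volatilities, a net-long portfolio in $\mathcal K_{0.3}$ holds at most 30 units short against 130 units long. Table 1 lists the thresholds for several limits of this kind.

| $\ell$ | Long/short | $\gamma_*(\ell)$ | $\gamma_*^\pm(\ell)$ |
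|---|---|---|---|
| 0 | 100/0 | 1 | 1/2 |
| 0.2 | 120/20 | 25/49 | 25/74 |
| 0.3 | 130/30 | 25/64 | 25/89 |
| 0.5 | 150/50 | 1/4 | 1/5 |
| 1 | 200/100 | 1/9 | 1/10 |

*Table 1: Thresholds of Theorem 6.1.*

The experiments of [20] use $\gamma=1/2$. For this exponent, $\mathcal K_\ell$ gives finite value throughout our class of problems exactly when $\ell\le(\sqrt2-1)/2\approx0.207$. For $\mathcal K_\ell^\pm$, only $\ell=0$ does so. With $\ell=0.3$, Theorem 6.2 provides a problem with infinite value and 31 stocks, since $1.6-1.8\cdot31^{-2/3}>\sqrt2$. These are worst-case markets, with widely separated speeds and rapidly switching strategies, and they are not calibrated to data.

### 7.2 Consequence for the ODE System

Lemma 3.3 of [20] asserts that the solution of the matrix Riccati equation (3.16a) of that paper is always bounded on $[0,T]$. This cannot hold in the markets of Theorem 6.1(b), which exist for every $\gamma\in(0,1)$ once $\ell$ is large.

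Indeed, a solution on $[0,T]$ would produce, through the remaining equations of the system, a positive classical solution $v$ of the Hamilton-Jacobi-Bellman equation for $x>0$. Along each policy used in Lemma 3.1(b), the process $v(t,X,S,\psi)$ would be a nonnegative local supermartingale. This would give $J\le v(0,x,S(0),1)$ for all these policies, a contradiction. Existence of the Riccati solution must therefore be added as a hypothesis in [20], as the unconstrained examples of [1, 3] already suggest.

### 7.3 Role of the Hypotheses

The finiteness results hold for every invertible $\sigma$ with $Q_{jk}\ge0$ for all $j,k$. This condition cannot be weakened, even for long-only portfolios. Suppose that stocks 1 and 2 have correlation $-\chi<0$. Take the constant strategy with $\vartheta_1=1/|\sigma_1|$, $\vartheta_2=\chi/|\sigma_2|$ and no other positions. Then $\|\sigma^\top\vartheta\|^2=T(1-\chi^2)$. As $\alpha_1\to0$ and $\alpha_2\to\infty$, we have $\|\mathcal R\vartheta\|^2\to T$. By Lemma 3.1(b), suitable speeds give $V(\mathcal K_0)=\infty$ whenever $\gamma>1-\chi^2$ and $\varrho=0$.

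It is also necessary to measure short positions by their risk. Consider instead the monetary limit $e^\top\pi^-\le\ell\,e^\top\pi$, with $\ell>0$. For small $\varepsilon>0$, take three stocks with
$$
\sigma_1=(1,\varepsilon,\varepsilon),\qquad\sigma_2=(1,2\varepsilon,\varepsilon),\qquad\sigma_3=(\varepsilon,\varepsilon,\varepsilon).
$$
The constant strategy $\vartheta=(\ell,-\ell,1)^\top$ obeys the limit and has $|\sigma^\top\vartheta|=O(\varepsilon)$. As $\alpha_1\to0$ and $\alpha_2\to\infty$, the variance $\|\mathcal R\vartheta\|^2$ tends to $T\ell^2+O(\varepsilon)$. The variance ratio is thus unbounded, and no positive exponent gives finite value in all markets.

## 8 Conclusions

We studied short-selling limits in exponential O-U markets with an entrywise positive volatility matrix, under CRRA utility with $\gamma\in(0,1)$ and a convex quadratic discount rate. The value is finite throughout this class exactly when $\gamma\le(1+2\ell)^{-2}$ for the one-sided limit, and exactly when $\gamma\le1/(1+(1+2\ell)^2)$ for the two-sided limit. No verification theorem with a finite value function can cover the whole class beyond these thresholds. For the one-sided limit with fixed $\ell>0$, restricting the market to $n$ stocks raises the threshold by an amount of exact order $n^{-2/3}$. We have not determined the leading constant in that rate, or the corresponding rate for the two-sided limit.
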